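# Distributed Hypothesis Testing with Fixed Message Alphabets: The Complexity of Collaborative Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends one of $W_1$ symbols to two detectors, and the first detector sends one of $W_2$ symbols to the second. The memoryless observations follow one of $\mathsf M$ hypotheses. Each detector maximizes its error exponent under its own target hypothesis, subject to an error tolerance under the others. Escamilla, Zaidi and Wigger showed that the zero-rate exponents region is a rectangle, and attained it with $W_1=\mathsf M+1$ and $W_2=2$. We ask how one can tell whether a smaller sensor alphabet attains it too. We keep their positivity assumption and take the hypotheses to be generic: their marginals differ at every terminal, and none makes the sensor's observation deterministic. We characterize the exponents region for all alphabet sizes and tolerances. We then study the problem of deciding, up to a given accuracy, whether it is the full rectangle. For fixed $W_1$, this problem is in NP when the cooperation link is absent, and also when it carries $\mathsf M$ symbols. It is PSPACE-complete for $W_1=W_2=2$, and NEXP-complete for every other fixed pair $W_1,W_2\ge2$.

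## I. Introduction

Consider a sensor that observes $X^n$ and two detectors that observe $Y_1^n$ and $Y_2^n$. Under hypothesis $\mathcal H=m\in\{1,\dots,\mathsf M\}$,
$$\{(X_t,Y_{1,t},Y_{2,t})\}_{t=1}^n\ \text{ is i.i.d. }\sim P^{(m)}_{XY_1Y_2}.$$
The sensor sends a message to both detectors, after which Detector 1 sends a message to Detector 2. Each detector then guesses $\mathcal H$. Detector $k$ wants the fastest exponential decay of its error probability under $\mathcal H=k$, and tolerates error probability $\epsilon_k$ under every other hypothesis.

This is the concurrent detection problem of Escamilla, Zaidi and Wigger [1, Sec. IV]. At zero rate its exponents region is a rectangle. In their scheme the sensor has one symbol for each hypothesis, and a spare symbol for sequences that fit none. They note that smaller alphabets can lose part of the rectangle. We ask how one can tell, from the probability mass functions (pmfs), whether given alphabets do.

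### A. Related Works

Testing under communication constraints goes back to Ahlswede and Csiszár [2]. Han [3] found the exponent of one-bit compression. Shalaby and Papamarcou [4] proved the zero-rate converse with the blowing-up lemma. They also treated composite hypotheses with fixed codebooks through partitions of the set of types. Our Theorem 1 builds on both ideas.

Escamilla, Wigger and Zaidi studied fixed alphabets for many hypotheses without cooperation [5], and for two hypotheses with cooperation [6]. In both cases the region is described by a labelling of the hypotheses and a few real thresholds. Remark 3 of [6] anticipates a similar picture for many hypotheses with cooperation, and relates the required alphabet sizes to the numbers of distinct marginals. The boundary $\epsilon_1+\epsilon_2=1$ that appears below also occurs in the two-hop converse of Cao, Zhou and Tan [7].

On the computational side, Tsitsiklis and Athans [8] showed that decentralized detection from a single observation is NP-complete. NEXP-completeness is known for decentralized control of Markov processes [9]. Our reduction starts from succinct satisfiability [10], [11]. It passes through universally quantified clauses, in the spirit of those studied by Lewis [12].

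### B. Focus and Main Contributions

All results assume the positivity and genericity conditions (A1) and (A2) of Section II.

Theorem 1 gives the exponents region for every $\mathsf M$, $W_1$, $W_2$, $\epsilon_1$ and $\epsilon_2$. The tolerances matter only through whether $\epsilon_1+\epsilon_2<1$. Crossing this boundary can shrink the required sensor alphabet to the order of its square root, and no further.

Theorem 2 is the main result. It concerns the problem of deciding, up to a given accuracy, whether the region is the full rectangle. The pmfs are the input, so $\mathsf M$ and the source alphabets may grow, while $W_1$ is fixed.

| Cooperation link | $W_1=2$ | $W_1\ge3$ |
|---|---|---|
| absent ($W_2=1$) | in NP | in NP |
| one bit ($W_2=2$) | PSPACE-complete | NEXP-complete |
| fixed $W_2\ge3$ | NEXP-complete | NEXP-complete |
| $W_2=\mathsf M$ | in NP | in NP |

Since $\mathrm{NP}\ne\mathrm{NEXP}$, the separation in the last column is unconditional. With a ternary sensor message and one cooperation bit, achievability has no certificate that can be checked in polynomial time.

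The difficulty arises when no terminal has a symbol to spare. Every atypical type must then share a symbol with some hypothesis, and the two transmitting terminals must coordinate these choices over exponentially many types.

### C. Outline and Notation

Section II fixes the model. Section III gives the exponents region, Section IV its complexity, and Section V the longer proofs.

Logarithms are binary, $[N]=\{1,\dots,N\}$, and $h_2$ is the binary entropy function. We write $\mathcal P(\mathcal X)$ for the set of pmfs on $\mathcal X$ and $\mathbf 1_x$ for the point mass at $x$. Juxtaposition of bit strings denotes concatenation.

## II. System Model

All alphabets are finite. Let $\mathcal J=\{0,\dots,W_1-1\}$ and $\mathcal L=\{0,\dots,W_2-1\}$. A code of blocklength $n$ consists of four deterministic maps, which produce
$$M_1=\phi_1(X^n)\in\mathcal J,\qquad M_2=\phi_2(M_1,Y_1^n)\in\mathcal L,$$
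$$\hat{\mathcal H}_1=\psi_1(M_1,Y_1^n),\qquad \hat{\mathcal H}_2=\psi_2(M_1,M_2,Y_2^n).$$
For $k=1,2$, let
$$\alpha_{k,n}=\max_{m\ne k}\Pr\{\hat{\mathcal H}_k\ne m\mid\mathcal H=m\},\qquad \beta_{k,n}=\Pr\{\hat{\mathcal H}_k\ne k\mid\mathcal H=k\}.$$

**Definition 1.** The *exponents region* $\mathcal E(W_1,W_2,\epsilon_1,\epsilon_2)$, for $\epsilon_1,\epsilon_2\in(0,1)$, is the set of nonnegative pairs $(\theta_1,\theta_2)$ for which some sequence of codes satisfies
$$\limsup_{n\to\infty}\alpha_{k,n}\le\epsilon_k,\qquad \liminf_{n\to\infty}-\tfrac1n\log\beta_{k,n}\ge\theta_k,\qquad k=1,2.$$

This set is closed, by a diagonal argument.

Let $a_m,b_m,c_m$ be the marginals of $X,Y_1,Y_2$ under $\mathcal H=m$. Put $Q_1=P^{(1)}_{XY_1}$ and $Q_2=P^{(2)}_{XY_1Y_2}$. We assume throughout:

- **(A1)** $Q_1$ and $Q_2$ are strictly positive, as in [1].
- **(A2)** For $m\ne m'$ we have $a_m\ne a_{m'}$, $b_m\ne b_{m'}$ and $c_m\ne c_{m'}$. No $a_m$ is a point mass.

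Define
$$E_1(a,b)=\min_{\pi_X=a,\ \pi_{Y_1}=b}D(\pi\|Q_1),\qquad E_2(a,b,c)=\min_{\pi_X=a,\ \pi_{Y_1}=b,\ \pi_{Y_2}=c}D(\pi\|Q_2).$$
The zero-rate rectangle of [1, Prop. 2] has the corner
$$\theta_1^*=\min_{m\ne1}E_1(a_m,b_m),\qquad \theta_2^*=\min_{m\ne2}E_2(a_m,b_m,c_m).$$

The functions $E_k$ are uniformly continuous. Indeed, suppose that their arguments move by total variation distances summing to $\Delta\le1/2$. Recoupling one coordinate at a time moves a feasible $\pi$ by at most $\Delta$. So $E_k$ changes by at most
$$\Delta\log\frac{Z}{\min Q_k}+h_2(\Delta),\qquad Z=|\mathcal X||\mathcal Y_1||\mathcal Y_2|.\tag{1}$$

## III. The Exponents Region

**Definition 2.** A *cell system* consists of

- sets $\Gamma_j$, $j\in\mathcal J$, that cover $\mathcal P(\mathcal X)$;
- for each $j$, sets $\Lambda_{j,\ell}$, $\ell\in\mathcal L$, that cover $\mathcal P(\mathcal Y_1)$;
- for each $m\ne1$, a label $j_1(m)$ such that $a_m\in\Gamma_{j_1(m)}$;
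- for each $m\ne2$, a label $(j_2(m),\ell(m))$ such that $(a_m,b_m)$ lies in $\Pi_m:=\Gamma_{j_2(m)}\times\Lambda_{j_2(m),\ell(m)}$.

It is *aligned* if $j_1(m)=j_2(m)$ for all $m\ge3$. It *supports* $(\theta_1,\theta_2)$ if
$$E_1(a,b_m)\ge\theta_1\quad\text{for all }m\ne1,\ a\in\Gamma_{j_1(m)},\tag{2}$$
$$E_2(a,b,c_m)\ge\theta_2\quad\text{for all }m\ne2,\ (a,b)\in\Pi_m.\tag{3}$$

**Theorem 1 (Fixed Alphabets).** *Assume (A1) and (A2). If $\epsilon_1+\epsilon_2<1$, then $\mathcal E(W_1,W_2,\epsilon_1,\epsilon_2)$ is the set of nonnegative pairs supported by an aligned cell system. If $\epsilon_1+\epsilon_2\ge1$, the same holds without the alignment requirement.*

*Proof:* See Section V-A. ∎

At the two extremes of cooperation, the cells can be eliminated. Let $F_{1,m}(a)=E_1(a,b_m)$ and
$$F_{2,m}(a)=\begin{cases}\min_bE_2(a,b,c_m),&W_2=1,\\ E_2(a,b_m,c_m),&W_2\ge\mathsf M.\end{cases}$$

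**Corollary 1.** *Assume (A1) and (A2), and let $W_2=1$ or $W_2\ge\mathsf M$. A nonnegative pair lies in the exponents region if and only if there are labels $j_k(m)\in\mathcal J$ for $m\ne k$, aligned if $\epsilon_1+\epsilon_2<1$, such that:*

1. *$F_{k,m}(a_{m'})\ge\theta_k$ whenever $j_k(m)=j_{k'}(m')$;*
2. *for every choice of one pair $(k_j,m_j)$ with label $j$ for each $j\in\mathcal J$,*
$$\min_a\max_{j\in\mathcal J}\big[F_{k_j,m_j}(a)-\theta_{k_j}\big]\ge0.$$

*The second condition is vacuous if some symbol is not used as a label.*

*Proof:* If $W_2=1$, then $\Lambda_{j,0}=\mathcal P(\mathcal Y_1)$. If $W_2\ge\mathsf M$, it is optimal to take the singletons $\{b_m\}$, $m\ne2$, together with one unlabelled cell $\mathcal P(\mathcal Y_1)$. In both cases, the largest admissible $\Gamma_j$ is the set of $a$ with $F_{k,m}(a)\ge\theta_k$ for all pairs $(k,m)$ labelled $j$. Condition 1 says that these sets contain the required marginals. Condition 2 says that they cover $\mathcal P(\mathcal X)$. ∎

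The two cases of Theorem 1 can differ, by the following amount.

**Proposition 1 (Effect of the Tolerances).** *Under (A1) and (A2), for all tolerances,*
$$\mathcal E(W_1,W_2,\epsilon_1,\epsilon_2)\subseteq\mathcal E(W_1^2,W_2,\epsilon_1',\epsilon_2').$$
*For every $q\ge2$ there are hypotheses satisfying (A1) and (A2), and an exponent pair, with the following property. If $\epsilon_1+\epsilon_2\ge1$, the pair is achievable with $W_1=2q+1$ and $W_2=1$. If $\epsilon_1+\epsilon_2<1$, it requires $W_1\ge q^2$ for every $W_2$.*

*Proof:* For the inclusion, give the sensor symbol $(j,j')$ the cells $\Gamma_j\cap\Gamma_{j'}$ and $\Lambda_{j',\ell}$. Label each $m\ge3$ by $(j_1(m),j_2(m))$, and repeat the single sensor label of each $m\le2$. The new system is aligned and supports the same pair.

For the example, index the hypotheses by $\{1,2\}\sqcup[q]^2$, and use this set as all three source alphabets. Let $w_k(x,y)=4$ if $x,y\in[q]^2$ differ in coordinate $k$, and $w_k(x,y)=1$ otherwise. Fix a small $\eta>0$.

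Under $\mathcal H=k\in\{1,2\}$, let $(X,Y_k)$ equal $(x,y)\ne(k,k)$ with probability $\eta w_k(x,y)$, and $(k,k)$ otherwise. The other detector observes a copy of $Y_k$, replaced with probability $\eta$ by a uniform letter. Under $\mathcal H=m\in[q]^2$, the triple is uniform with probability $\eta$ and equals $(m,m,m)$ otherwise.

Every coupling of $a_{m'},b_m,c_m$ is within $O(\eta)$ of a point mass, and every probability is $\Omega(\eta^2)$. Also, $\min_bE_2(a,b,c)$ is the least divergence from $P^{(2)}_{XY_2}$ of a coupling of $a$ and $c$. Hence, for $m\ne k$ and for both versions of $F_{2,m}$,
$$F_{k,m}(a_{m'})=\log(1/\eta)-\log w_k(m',m)+o(1)\qquad(\eta\to0).$$
Take $\theta_1=\theta_2=\log(1/\eta)-1$. Two distinct elements of $[q]^2$ differ in some coordinate, so they cannot share a sensor label in an aligned system.

Without alignment, give $m=(m_1,m_2)$ the labels $j_k(m)=(k,m_k)$. Give hypotheses 1 and 2 any of these $2q$ labels, and leave one further symbol unused. Corollary 1 applies. ∎

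**Remark 1.** The fixed-alphabet region without cooperation in [5, Thm. 2] is stated for all tolerances. Proposition 1 with $q\ge3$ shows that a restriction on the tolerances is needed there.

## IV. The Complexity of Collaborative Detection

Fix any $\epsilon_1,\epsilon_2\in(0,1)$.

**Definition 3.** An instance of $\mathrm{RECT}(W_1,W_2)$ consists of rational pmfs $P^{(1)},\dots,P^{(\mathsf M)}$ satisfying (A1) and (A2), listed entry by entry in binary, and an integer $d\ge1$ in unary. The task is to distinguish two cases:

- YES: $(\theta_1^*,\theta_2^*)\in\mathcal E(W_1,W_2,\epsilon_1,\epsilon_2)$.
- NO: no pair in this region has both $\theta_1\ge\theta_1^*-1/d$ and $\theta_2\ge\theta_2^*-1/d$.

Any answer is allowed on other instances. Hardness refers to polynomial-time many-one reductions.

**Theorem 2 (Complexity).** *Fix $W_1\ge2$.*

1. *$\mathrm{RECT}(W_1,1)$ and $\mathrm{RECT}(W_1,\mathsf M)$ are in NP.*
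2. *$\mathrm{RECT}(2,2)$ is PSPACE-complete.*
3. *For every fixed $W_2\ge2$ with $(W_1,W_2)\ne(2,2)$, $\mathrm{RECT}(W_1,W_2)$ is NEXP-complete.*

*Hardness in parts 2 and 3 holds with $d=1$. It holds even if, in the NO case, every achievable pair satisfies*
$$\theta_2\le\Big(1-\frac1{8W+2}\Big)\theta_2^*,\qquad W=\max\{W_1,W_2\}.$$

*Proof:* The upper bounds are proved in Section V-B, and hardness in Section V-C. ∎

**Remark 2.** For $W_1=3$ and $W_2=2$, it is thus NEXP-hard to tell whether Detector 2 attains its zero-rate exponent or loses at least $1/26$ of it. The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$. So the cells in Theorem 1 cannot be replaced by polynomially many labels and thresholds of polynomial precision, subject to conditions that can be checked in polynomial time.

**Remark 3.** In all instances of Theorem 2, each terminal sees $\mathsf M$ distinct marginals. Counting distinct marginals therefore does not decide whether given alphabets attain the rectangle.

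## V. Proofs

### A. Proof of Theorem 1

*1) Preliminaries:* Say that a set of sequences *occupies* an $n$-type if it contains at least a fraction $1/n$ of the type class. The following lemma is the blowing-up argument of [4].

**Lemma 1.** *Let $n\to\infty$ along any subsequence. Suppose that $A_n\subseteq\mathcal X^n$, $B_n\subseteq\mathcal Y_1^n$ and $C_n\subseteq\mathcal Y_2^n$ occupy types that tend to $a$, $b$ and $c$. Then*
$$Q_2^n(A_n\times B_n\times C_n)\ge2^{-n(E_2(a,b,c)+o(1))}.$$
*The analogous bound holds for $Q_1$, $E_1$ and two sets.*

*Proof:* Let $\pi_n$ attain $E_2$ at the three types. By (1), $D(\pi_n\|Q_2)\to E_2(a,b,c)$.

Each of the three sets has probability $n^{-O(1)}$ under the corresponding marginal of $\pi_n^n$. Under any product measure, the Hamming neighbourhood of radius $n^{2/3}$ of such a set has probability tending to one (the blowing-up lemma [13, Ch. 5]). So the product $S_n$ of the three neighbourhoods has $\pi_n^n(S_n)\to1$. Data processing gives
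$$-\log Q_2^n(S_n)\le\frac{nD(\pi_n\|Q_2)+1}{\pi_n^n(S_n)}.$$
Each point of $S_n$ differs in at most $3n^{2/3}$ positions from a point of $A_n\times B_n\times C_n$. Since $Q_2>0$, it follows that $Q_2^n(S_n)\le2^{o(n)}Q_2^n(A_n\times B_n\times C_n)$. The proof for $Q_1$ is the same. ∎

*2) Coding scheme:* Fix a cell system that supports $(\theta_1,\theta_2)$. Each terminal computes the type of its sequence. If this type is within $n^{-1/3}$ of the terminal's marginal under some hypothesis, it is replaced by that marginal. By (A2), this is unambiguous for large $n$. Call the results $a$, $b$ and $c$.

The sensor sends a symbol $j$ with $a\in\Gamma_j$. If $a=a_m$, it sends a sensor label of $m$. When $m$ has two different sensor labels, it sends $j_1(m)$ on a set of sequences whose $a_m^n$-probability tends to $1-\epsilon_1$, and $j_2(m)$ otherwise. Such sets exist because $a_m$ is not a point mass.

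Detector 1 sends a symbol $\ell$ with $b\in\Lambda_{j,\ell}$. It chooses $\ell(m)$ if $b=b_m$ and $j=j_2(m)$ for some $m\ne2$. It declares $m\ne1$ if $b=b_m$ and $j=j_1(m)$, and declares 1 otherwise.

Detector 2 declares $m\ne2$ if $c=c_m$ and $(j,\ell)=(j_2(m),\ell(m))$, and declares 2 otherwise.

*3) Analysis:* Under $\mathcal H=m$, we have $(a,b,c)=(a_m,b_m,c_m)$ with probability tending to one. For an aligned system, both $\alpha_{k,n}$ therefore vanish. For a general system, their upper limits are at most $\epsilon_1$ and $1-\epsilon_1$. This suffices when $\epsilon_1+\epsilon_2\ge1$.

If Detector 2 declares $m\ne2$, the three observed types are within $n^{-1/3}$ of a triple $(a,b,c_m)$ with $(a,b)\in\Pi_m$. By (1) and (3), the joint type has divergence at least $\theta_2-o(1)$ from $Q_2$. Summing over joint types gives $\beta_{2,n}\le2^{-n(\theta_2-o(1))}$. The bound on $\beta_{1,n}$ follows from (2) in the same way.

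*4) Converse:* Take codes that achieve $(\theta_1,\theta_2)$. Let $\Gamma_j^{(n)}$ be the set of types occupied by $A_j=\phi_1^{-1}(j)$. Let $\Lambda^{(n)}_{j,\ell}$ be the set of types occupied by $B_{j,\ell}=\{y_1^n:\phi_2(j,y_1^n)=\ell\}$. For $n\ge\max\{W_1,W_2\}$, the sets $\Gamma_j^{(n)}$ cover all $n$-types on $\mathcal X$. For each $j$, the sets $\Lambda_{j,\ell}^{(n)}$ cover those on $\mathcal Y_1$.

By the pigeonhole principle, for large $n$ there are labels for which the events
$$\{M_1=j_1(m),\ \hat{\mathcal H}_1=m\},\qquad m\ne1,$$
$$\{M_1=j_2(m),\ M_2=\ell(m),\ \hat{\mathcal H}_2=m\},\qquad m\ne2,$$
have probability bounded away from zero under $\mathcal H=m$. If $\epsilon_1+\epsilon_2<1$ and $m\ge3$, the two detectors are simultaneously correct with probability bounded away from zero. In that case we can choose $j_1(m)=j_2(m)$.

Pass to a subsequence on which the labels are constant, and on which each set of types is either always empty or converges in Hausdorff distance. The limits $\Gamma_j$ and $\Lambda_{j,\ell}$ form covers as in Definition 2.

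The second event above is a product set $A_j\times B_{j,\ell}\times C$. Each factor has probability bounded away from zero under $\mathcal H=m$, so it occupies a type within $n^{-1/3}$ of the corresponding marginal. Thus $(a_m,b_m)\in\Pi_m$, and $C$ occupies types tending to $c_m$.

Under $\mathcal H=2$, this product set is an error event. Lemma 1, applied to any $(a,b)\in\Pi_m$, gives (3). The first event gives $a_m\in\Gamma_{j_1(m)}$ and (2) in the same way. ∎

### B. Proof of the Upper Bounds in Theorem 2

Put $\gamma=1/d$. The values of $E_k$ and $F_{k,m}$ at rational arguments are minima of explicit convex functions over rational polytopes. So is the quantity in condition 2 of Corollary 1, whose variables are $W_1$ joint pmfs with a common $X$-marginal. The ellipsoid method [14] computes all these quantities, and hence $\theta_k^*$, to inverse-polynomial accuracy in polynomial time. A negative threshold in (2) or (3) is equivalent to the threshold zero.

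*1) Part 1:* Guess the labels in Corollary 1. Condition 2 involves at most $(2\mathsf M)^{W_1}$ convex programs. Test both conditions at $\theta_k=\theta_k^*-\gamma/2$, with numerical error at most $\gamma/4$. A YES instance passes for some labels. Labels that pass satisfy the conditions at $\theta_k^*-\gamma$, which excludes a NO instance.

*2) Parts 2 and 3:* By (1), there is a polynomially bounded $n_0$ such that rounding $a$ and $b$ to $n_0$-types changes $E_1$ and $E_2$ by at most $\gamma/8$. Let $\mathcal A$ consist of the $n_0$-types on $\mathcal X$ and the pmfs $a_m$. Define $\mathcal B$ likewise on $\mathcal Y_1$. Choose rounding maps onto $\mathcal A$ and $\mathcal B$ that fix these sets pointwise.

Call an argument of (2) or (3) *forbidden* if the value of $E_k-\theta_k^*$, computed within $\gamma/8$, is below $-\gamma/2$. Consider the finite problem of finding a cell system on $\mathcal A$ and $\mathcal B$, aligned if required, in which no forbidden argument occurs.

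A YES instance gives a solution by restriction. Conversely, the preimages of the cells of a solution under rounding support $(\theta_1^*-\gamma,\theta_2^*-\gamma)$, which excludes a NO instance. The finite problem has exponential size, so $\mathrm{RECT}$ is in NEXP.

For $W_1=W_2=2$, enumerate the labels in polynomial space. Apart from the memberships imposed by the labels, it suffices to place each point in exactly one cell of each cover. This gives one Boolean variable for each $a\in\mathcal A$ and one for each $(j,b)\in\mathcal J\times\mathcal B$. Each forbidden argument excludes one joint value of at most two variables.

We obtain a 2-SAT formula of exponential size whose clauses can be enumerated in polynomial space. Its satisfiability is decided by reachability in the implication graph. By Savitch's theorem [11], this takes polynomial space. ∎

### C. Proof of Hardness in Theorem 2

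We will encode bit strings as types. Because $E_2$ is convex and continuous, constraints on these types also constrain their mixtures and their neighbours. We therefore first choose a satisfiability problem that tolerates small perturbations.

*1) Shift formulas:* Fix $W_1,W_2\ge2$. A *shift formula* has a length $N\ge2$, given in unary, a finite set $V$ with $|V|\ge2$, a class map $\kappa:V\to\mathcal J$, an element $v_0\in V$, and a nonempty set $\mathcal C$ of clauses. Its variables are
$$\xi(v,r)\in\mathcal L,\qquad v\in V,\ r\in\{0,1\}^N.$$
A *literal* is a triple $(v,u,\ell)\in V\times\{0,1\}\times\mathcal L$, and its class is $\kappa(v)$. It is evaluated at strings $s\in\{0,1\}^{N-1}$:

- If $\ell\ne0$, it is a *reading* literal, and is true when $\xi(v,us)\ne\ell$.
- If $\ell=0$, it is a *writing* literal, and is true when $\xi(v,su)\ne0$.

A *clause* is a set of literals of distinct classes, at least one of which is a reading literal. An assignment $\xi$ satisfies the formula if $\xi(v_0,0^N)\ne0$ and every clause has a true literal at every $s$.

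**Lemma 2.** *Satisfiability of shift formulas is PSPACE-hard. It is NEXP-hard if $(W_1,W_2)\ne(2,2)$.*

*Proof:* Consider a machine with an $N$-bit register. Each state $q$ and bit $u$ specify two moves $(q',u')$ and $(q'',u'')$, which may be equal. The configuration $(q,us)$ has the successors $(q',su')$ and $(q'',su'')$. Each state is universal or existential, and deterministic steps are treated as universal.

A set of configurations is *closed* if it contains the initial configuration $(q_0,0^N)$, both successors of each universal member, and at least one successor of each existential member.

By counting moves in its state, the machine can read or overwrite any register cell in a pass of $N$ moves that leaves the other cells in place. With polynomially many states, it can therefore evaluate a given circuit or simulate a polynomial-space computation. We pad the register so that $N\equiv1\pmod{W_1}$.

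Two special states $\mathsf T$ and $\mathsf F$ begin idle passes, which return to the same state with the register unchanged. A closed set is *consistent* if it contains no pair $(\mathsf T,r)$, $(\mathsf F,r)$. We first show that the existence of such a set is hard to decide.

For a PSPACE language and a given input, let the machine split universally into two branches. One goes to $(\mathsf F,0^N)$. The other decides the input, clears the register, and enters $\mathsf F$ on acceptance and $\mathsf T$ on rejection. A consistent closed set exists exactly when the input is accepted. This machine has no existential states.

For NEXP, we use Succinct 3-SAT. Its input is a circuit that maps the index of a clause of a 3-CNF formula to the three literals of that clause. Deciding satisfiability of that formula is NEXP-complete [10], [11, Ch. 20].

Let the machine generate an index universally, evaluate the circuit, and choose one of the three literals existentially. It then leaves only the name of the chosen variable in the register, padded with zeros. It enters $\mathsf T$ for a positive literal and $\mathsf F$ for a negative one. If the formula is satisfiable, always choosing a true literal gives a consistent closed set. Conversely, given such a set, declare a variable true when $\mathsf T$ occurs with its name. This satisfies every clause.

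It remains to express the machine as a shift formula. Let $V$ consist of the pairs $(q,j)$ with $j\in\mathcal J$. Put $\kappa(q,j)=j$ and $v_0=(q_0,0)$. Arithmetic on classes is modulo $W_1$. For each $q,u,j$ and each $\ell\ne0$, consider the clauses
$$\xi((q,j),us)\ne\ell\ \ \vee\ \ \xi((q',j+1),su')\ne0,\tag{4}$$
$$\xi((q,j),us)\ne\ell\ \ \vee\ \ \xi((q'',j+1),su'')\ne0.\tag{5}$$
If $q$ is universal, include both. If $q$ is existential and $W_2\ge3$, include (4) for $\ell=1$ and (5) for $\ell\ge2$. If $q$ is existential, $W_2=2$ and $W_1\ge3$, include instead
$$\xi((q,j),us)\ne1\ \vee\ \xi((q',j+1),su')\ne0\ \vee\ \xi((q'',j+2),su'')\ne0.$$
Finally, for all $u$ and all $\ell,\ell'\ne0$, include
$$\xi((\mathsf T,0),us)\ne\ell\ \ \vee\ \ \xi((\mathsf F,1),us)\ne\ell'.\tag{6}$$

Given a consistent closed set, let $\xi$ be 1 on its members and 0 elsewhere, in every class. If $W_2\ge3$, use the value 2 at existential members whose first successor is outside the set. This satisfies the formula.

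Conversely, let $\xi$ satisfy the formula. The configurations on which $\xi$ is nonzero in some class form a closed set. An idle pass advances the class by one, so at the states $\mathsf T$ and $\mathsf F$ a nonzero value in one class forces a nonzero value in every class. By (6), the set is consistent. ∎

*2) Tests:* Fix a shift formula. Put $W=\max\{W_1,W_2\}$ and $\delta=1/(8WN^3)$. Take the alphabets
$$\mathcal X=\mathcal J\sqcup(\mathcal C\times[N]\times\{0,1\}),\qquad \mathcal Y_1=\mathcal L\sqcup(V\times[N]\times\{0,1\}).$$
For a clause $C$, let $\mathcal X_C=\{C\}\times[N]\times\{0,1\}$. For $r\in\{0,1\}^N$, let $a_{C,r}$ be uniform on the letters $(C,t,r_t)$, $t\in[N]$. Let $b_{v,r}$ be uniform on the letters $(v,t,r_t)$, $t\in[N]$.

The hypotheses $m\ge3$ are called *tests*. Each has an *intended label* in $\mathcal J\times\mathcal L$ and a cost $g_m(x,y,t)$ on $\mathcal X\times\mathcal Y_1\times[N]$. There are five kinds.

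- **(T1)** For each $j$ and each sign, a test with intended label $(j,0)$. Its cost is $2\pm2(j-x)$ for $x\in\mathcal J$, and 2 otherwise.
- **(T2)** For each $(j,\ell)$ and each sign, a test with intended label $(j,\ell)$. Its cost is $2\pm2(\ell-y)$ for $y\in\mathcal L$, and 2 otherwise.
- **(T3)** For each clause $C$ and each literal $(v,u,\ell)$ of $C$, a test with intended label $(\kappa(v),\ell)$. Its cost is zero on the triples
$$\big((C,t,z),(v,\sigma(t),z),t\big)\ \ (t<N,\ z\in\{0,1\}),\qquad \big((C,N,0),(v,\sigma(N),u),N\big).$$
For a writing literal, $\sigma$ is the identity. For a reading literal, $\sigma(t)=t+1$ for $t<N$ and $\sigma(N)=1$.
- **(T4)** For each clause $C$ and each class $j$ absent from $C$, a test with intended label $(j,0)$. Its cost is zero when $x\in\mathcal X_C$.
- **(T5)** One test with intended label $(\kappa(v_0),0)$. Its cost is zero when $y=(v_0,t,0)$.

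In (T3)–(T5), all other triples have cost $1/\delta$. Let $G_m(a,b)$ be the least expected cost over couplings of $a$, $b$ and the uniform pmf on $[N]$.

*3) The pmfs:* Let $\mathcal Y_2=\{1,2\}\sqcup\{(m,t):m\ge3,\ t\in[N]\}$. Fix $x_*\in\mathcal X\setminus\mathcal J$ and $y_*\in\mathcal Y_1\setminus\mathcal L$. For a test $m$ with intended label $(j,\ell)$, put $\eta_m=1/(8m)$ and let $P^{(m)}$ be the product of
$$a_m=(1-\eta_m)\mathbf 1_j+\eta_m\mathbf 1_{x_*},\qquad b_m=(1-\eta_m)\mathbf 1_\ell+\eta_m\mathbf 1_{y_*},$$
and the uniform pmf $c_m$ on $\{m\}\times[N]$.

Let $R_1$ be the pmf on $\mathcal X\times\mathcal Y_1$ obtained by giving weight 2 to $(x_*,y_*)$ and weight 1 to every other pair. Obtain $R_2$ from $R_1$ by doubling all weights with $y=y_*$ and normalizing. These two pmfs have the same conditional law of $X$ given $Y_1$, and they differ in both marginals.

Put $\lambda=8\lceil\log Z\rceil$ and $P^{(1)}=R_1\times\mathbf 1_1$. Define $Q_2=P^{(2)}$ by
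$$Q_2(x,y,(m,t))=2^{-\lambda(2W+g_m(x,y,t))},\qquad Q_2(x,y,1)=2^{-\lambda(2W+1/2)}R_1(x,y),$$
and choose $Q_2(x,y,2)$ so that the $(X,Y_1)$-marginal is $R_2$.

The displayed entries are at most $2^{-4\lambda}$, whereas $R_2\ge1/(4|\mathcal X||\mathcal Y_1|)$. Hence $Q_2>0$. Conditions (A1) and (A2) hold, and the instance can be written down in polynomial time.

*4) The corner:* Data processing gives $E_1(a,b_m)\ge D(b_m\|b_1)$ for every $a$. For $m\ge3$, the pmf $b_m$ lives on two letters, each of $b_1$-probability at most $2/|\mathcal Y_1|\le1/4$. So $D(b_m\|b_1)\ge1$. For $m=2$,
$$E_1(a_2,b_2)=D(R_2\|R_1)=D(b_2\|b_1)\le1.$$
Thus $\theta_1^*=D(b_2\|b_1)$, and every cell system satisfies (2) at $\theta_1^*$.

For Detector 2, we have $E_2(a,b,c_1)\ge\lambda(2W+1/2)$, with equality at $(a_1,b_1)$. For a test $m$, the divergence of a coupling is $\lambda$ times its expectation of $2W+g_m$, minus its entropy. The entropy is at most $\log Z\le\lambda/8$, so
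$$\lambda\big(2W+G_m(a,b)-\tfrac18\big)\le E_2(a,b,c_m)\le\lambda\big(2W+G_m(a,b)\big).\tag{7}$$
The value $G_m(a_m,b_m)$ is 2 for (T1) and (T2), and at least $(1-\eta_m)/\delta>1$ for the other tests. Therefore
$$\theta_2^*=\lambda(2W+\tfrac12),$$
and every cell system satisfies (3) at $\theta_2^*$ for $m=1$.

*5) From a code to an assignment:* Suppose that a pair with $\theta_2>\lambda(2W+1/4)$ is achievable. Theorem 1 and (7) give a cell system such that
$$G_m(a,b)>\tfrac14\quad\text{for every test }m\text{ and all }(a,b)\in\Pi_m.\tag{8}$$

We first show that, after renaming symbols, the actual label $(j_2(m),\ell(m))$ of each test is its intended label.

Let $m$ be the $+$ test of kind (T1) at $j$, and let $m'$ be any test with intended sensor symbol $j'>j$. Then $G_m(a_{m'},b_m)\le2\eta_{m'}<1/4$. By (8), $m$ and $m'$ have different actual sensor symbols. The same holds for the $-$ test at $j$ when $j'<j$.

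In particular, the $W_1$ tests of kind (T1) with sign $+$ use distinct symbols. Rename the symbols so that the one at $j$ uses $j$. Every test then has an actual sensor symbol at least as large as its intended one. By downward induction on $j$, the $-$ test at $j$ uses $j$, since all larger symbols belong to $-$ tests above it. Consequently no test has an actual sensor symbol larger than its intended one.

Now fix $j$. The same argument, applied to the tests (T2) and the pairs $(a_m,b_{m'})$, renames the cells $\Lambda_{j,\ell}$ so that the cooperation symbols are also as intended.

Define $\xi(v,r)$ to be any $\ell$ with $b_{v,r}\in\Lambda_{\kappa(v),\ell}$. The test (T5) has $G_m(a_m,b_{v_0,0^N})=0$, so (8) gives $\xi(v_0,0^N)\ne0$.

Given a clause $C$ and a string $s$, choose $j$ with $a_{C,s0}\in\Gamma_j$. By (T4) and (8), $C$ contains a literal $(v,u,\ell)$ of class $j$. Let $r=us$ if this is a reading literal, and $r=su$ otherwise. Its test (T3) has $G_m(a_{C,s0},b_{v,r})=0$. By (8), $b_{v,r}\notin\Lambda_{j,\ell}$. Hence $\xi(v,r)\ne\ell$, and the literal is true at $s$. So the formula is satisfiable.

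*6) From an assignment to a code:* Let $\xi$ satisfy the formula. We must assign a symbol to every pmf, including those that encode no string.

Let $\mathrm{Box}(v,r)$ be the set of $b\in\mathcal P(\mathcal Y_1)$ such that
$$b(v,t,r_t)\ge\tfrac1N-2(N+1-t)\delta\qquad\text{for all }t\in[N].\tag{9}$$
The slack in (9) grows as a bit moves from position $N$, where it is written, to position 1, where it is read and discarded. This keeps perturbations from accumulating.

A member of a box has mass at most $N(N+1)\delta$ outside the $N$ letters in (9). Each of these letters has mass at least $1/N-2N\delta>N(N+1)\delta$. Hence distinct boxes are disjoint.

Define $h:\mathcal P(\mathcal Y_1)\to\mathcal L$ by the first rule that applies:

- If $b(\mathcal L)>1/(2W)$, take an integer nearest to the mean of $b(\cdot\mid\mathcal L)$.
- If $b\in\mathrm{Box}(v,r)$, take $\xi(v,r)$.
- Otherwise take 0.

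Consider a literal $(v,u,\ell)$ of a clause $C$, with its test $m$ of kind (T3). Call it *safe at $a$* if $G_m(a,b)\ge1$ for all $b$ with $h(b)=\ell$.

**Lemma 3.** *For every $a\in\mathcal P(\mathcal X)$, every clause has a literal that is safe at $a$.*

*Proof:* Suppose that no literal of $C$ is safe at $a$. Then each literal $(v,u,\ell)$ of $C$ has a witness $b$ with $h(b)=\ell$ and $G_m(a,b)<1$. An optimal coupling puts mass less than $\delta$ outside the zero-cost triples. In particular $b(\mathcal L)<\delta$, so the first rule for $h$ does not apply.

Take a reading literal. Since $h(b)=\ell\ne0$, its witness lies in a box. Each letter of that box has mass greater than $\delta$, so it occurs in a zero-cost triple. The box is therefore $\mathrm{Box}(v,us)$ for some $s$, and $\xi(v,us)=\ell$.

For $t<N$, the letter $(v,t+1,s_t)$ is paired at zero cost only with $(C,t,s_t)$. Thus (9) gives
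$$a(C,t,s_t)>\tfrac1N-\big(2(N-t)+1\big)\delta.\tag{10}$$
The letters $(C,t,0)$ and $(C,t,1)$ occur at zero cost only with third coordinate $t$, so their total mass is less than $1/N+\delta$. Since $(4N+1)\delta<1/N$, at most one of them can satisfy (10). Hence all reading literals of $C$ yield the same string $s$, and all are false at $s$. Because $C$ contains a reading literal, this string is defined.

Now take a writing literal $(v,u,0)$ with witness $b$. By (10), for $t<N$,
$$b(v,t,s_t)>a(C,t,s_t)-\delta>\tfrac1N-2(N+1-t)\delta.$$
The only zero-cost triple with third coordinate $N$ contains $(v,N,u)$, so $b(v,N,u)>1/N-\delta$. Thus $b\in\mathrm{Box}(v,su)$ and $\xi(v,su)=h(b)=0$.

Every literal of $C$ is therefore false at $s$, which contradicts the choice of $\xi$. ∎

Define $f:\mathcal P(\mathcal X)\to\mathcal J$ by the first rule that applies:

- If $a(\mathcal J)>1/(2W)$, take an integer nearest to the mean of $a(\cdot\mid\mathcal J)$.
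- If $a(\mathcal X_C)>1-\delta$ for some clause $C$, which is then unique, take the class of a literal of $C$ that is safe at $a$.
- Otherwise take 0.

Set $\Gamma_j=f^{-1}(j)$ and $\Lambda_{j,\ell}=h^{-1}(\ell)$, and label each hypothesis by $f(a_m)$ and $h(b_m)$. This system is aligned, and every test receives its intended label.

Let $m$ be a test with label $(j,\ell)$, and let $f(a)=j$ and $h(b)=\ell$. We check that $G_m(a,b)\ge1$.

- For (T1), $G_m(a,b)=2\pm2\sum_{x\in\mathcal J}a(x)(j-x)$. The sum has absolute value at most $1/2$, either by the first rule for $f$ or because $a(\mathcal J)\le1/(2W)$. The argument for (T2) is the same.
- For (T3), $G_m(a,b)<1$ would imply $a(\mathcal X_C)>1-\delta$, so the second rule for $f$ would apply. The unique literal of class $j$ in $C$ would then be safe at $a$, a contradiction.
- For (T4), $G_m(a,b)<1$ would again imply that the second rule applies. The class $j$ would then occur in $C$, a contradiction.
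- For (T5), $G_m(a,b)<1$ would imply $b(\mathcal L)<\delta$ and $b\in\mathrm{Box}(v_0,0^N)$. Then $h(b)=\xi(v_0,0^N)\ne0=\ell$, a contradiction.

By (7) and step 4, the system supports $(\theta_1^*,\theta_2^*)$. Theorem 1 shows that this corner is achievable for all tolerances.

*7) Conclusion:* Satisfiable formulas give YES instances. For unsatisfiable formulas, step 5 shows that every achievable pair has
$$\theta_2\le\lambda\big(2W+\tfrac14\big)=\Big(1-\frac1{8W+2}\Big)\theta_2^*<\theta_2^*-1.$$
These are NO instances with $d=1$. Lemma 2 completes the proof. ∎
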